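\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eos}{\texttt{EOS}}
\newcommand{\arm}{\mathrm{ARM}}
\newcommand{\ebm}{\mathrm{EBM}}

\title{Logits are Shifted Log Prefix Masses:\\
A Short Proof of the Bijection between\\ Autoregressive and Energy-Based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive models (ARMs) normalize their scores at every token, while energy-based models (EBMs) normalize once, over whole responses. Blondel et al.\ showed that the soft Bellman equation is a bijection between the two, which preserves both the distribution and the log-partition. In this note, we give a shorter proof. We write the logits down directly, as the log-mass of the extended prefix minus the reward already collected. Their value function then has an explicit formula, and the theorem follows by reading it at three nodes: a child, its parent and the root. The proof needs neither a normalization lemma for ARMs nor a recursion for sums over future rewards. The same computation handles responses of unbounded length.
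\end{abstract}

\section{Introduction}

A language model can be specified locally or globally. An autoregressive model (ARM) gives a logit to each possible next token, which makes it easy to sample from. An energy-based model (EBM) gives a reward to each finished response, which makes it the natural target of entropy-regularized post-training.

The main result of \citet[Proposition 1]{blondel} translates between the two. The soft Bellman equation matches rewards with logits one-to-one. Matched models have the same distribution, and the log-partition of the EBM is the log-sum-exp of the first-token logits of the ARM.

How much work does this translation require? The proofs we know of handle a sum of products at some point, either to check that the ARM has total mass one or to unfold the partition function from the last token to the first. We avoid that step by measuring every reward from the prompt. A response then has the same weight at every node above it, and the only sum to evaluate groups responses by their next token. The quantities involved are classical (Section~\ref{sec:related}). Our contribution is the short argument.

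\paragraph{Contributions.}
\begin{itemize}
\item We prove the bijection and both of its identities, for arbitrary token-level rewards and variable-length responses (Proposition~\ref{prop:main}). The proof, in Appendix~\ref{proof:main}, takes a few lines and invokes no other result.
\item We recover the known consequences for learning and distillation, the latter in pointwise form (Proposition~\ref{prop:error}).
\item We remove the length limit, obtaining a bijection between normalizable EBMs and ARMs that stop almost surely (Proposition~\ref{prop:unbounded}).
\end{itemize}

\paragraph{Notation.}
The tokens are $\cA:=\cV\cup\{\eos\}$, where $\cV$ is a finite vocabulary, and $\oplus$ joins strings. We fix a finite set $\cS$ of unfinished strings, called contexts, which contains the set $\cX$ of prompts. Each context $s$ has a nonempty set $\cA(s)\subseteq\cA$ of permitted tokens, and $s\oplus a\in\cS$ for every permitted $a\neq\eos$. The pairs $(s,a)$ with $a\in\cA(s)$ form the set $\cE$ of edges, and $\cF(\cE)$ is the set of real functions on it.

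The strings reachable from a prompt $x$ form a tree with root $x$. Its internal nodes are contexts. Its leaves are the strings $x\oplus y$, where $y$ ranges over the set $\cY(x)$ of responses, each of which ends with $\eos$. The setting of \citet{blondel} is the case where only $\eos$ is permitted at position $T$ of a response (Appendix~\ref{app:conventions}).

\section{Two models on the same tree}

\subsection{Energy-based models}

A reward $r\in\cF(\cE)$ scores a response by $R_r(x,y):=\sum_{t=1}^{|y|}r(x\oplus y_{<t},y_t)$. The log-partition and the distribution of the EBM are
\[
A^{\ebm}_{R_r}(x):=\log\sum_{y\in\cY(x)}\exp R_r(x,y),
\qquad
p^{\ebm}_{R_r}(y|x):=\exp\big(R_r(x,y)-A^{\ebm}_{R_r}(x)\big).
\]

\subsection{Autoregressive models}

Logits $q\in\cF(\cE)$ give each context a value and a next-token distribution,
\[
V_q(s):=\log\sum_{a\in\cA(s)}\exp q(s,a),
\qquad
\pi_q(a|s):=\exp\big(q(s,a)-V_q(s)\big).
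\]
At a leaf we set $V_q:=0$. The ARM is $p^{\arm}_q(y|x):=\prod_{t=1}^{|y|}\pi_q(y_t|x\oplus y_{<t})$.

\section{From prefix masses to the Bellman equation}

\subsection{The bijection}

\paragraph{The mapping.}
\citet{blondel} define $q=\cM(r)$ by the soft Bellman equation
\begin{equation}\label{eq:bellman}
q(s,a)=r(s,a)+V_q(s\oplus a),\qquad (s,a)\in\cE.
\end{equation}
The right side involves $q$ only at a longer context. Since $\cS$ is finite, the equation defines exactly one $q$, starting from the longest contexts.

\paragraph{Collected reward and prefix mass.}
Fix $r$ and $x$. For a node $u$ of the tree of $x$, let
\[
C(u):=\text{the sum of $r$ along the path from $x$ to $u$},
\qquad
Z(u):=\sum_{\text{leaves $w$ with prefix $u$}}e^{C(w)}>0.
\]
Here a leaf counts as its own prefix. In this notation, $A^{\ebm}_{R_r}(x)=\log Z(x)$ and $p^{\ebm}_{R_r}(y|x)=Z(x\oplus y)/Z(x)$.

\begin{proposition}[Bijection of \citealp{blondel}]\label{prop:main}
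The mapping $\cM$ is a bijection of $\cF(\cE)$. If $q=\cM(r)$, then every prompt $x$ and response $y\in\cY(x)$ satisfy
\begin{equation}\label{eq:identities}
p^{\arm}_q(y|x)=p^{\ebm}_{R_r}(y|x)
\qquad\text{and}\qquad
V_q(x)=A^{\ebm}_{R_r}(x).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{proof:main}. It consists in trying the logits
\begin{equation}\label{eq:logits}
\boxed{\,q(s,a)=\log Z(s\oplus a)-C(s).\,}
\end{equation}
Each term has one job. The first makes the ARM choose a token in proportion to the mass below it. The second does not depend on the token, so it leaves that choice unchanged, and it is the shift that makes \eqref{eq:bellman} hold.

\subsection{Comparison with earlier proofs}

\paragraph{Normalizing the ARM.}
The proof of \citet[Appendix B.2]{blondel} cancels values along a response to get $p^{\arm}_q=\exp(R_r-V_q(x))$. To identify $V_q(x)$, it then needs a second result: every ARM with a length limit has total mass one. This is their Proposition 4, proved by another telescoping argument, over lengths. We never sum ARM probabilities over responses. The normalizer is $Z(x)$ by construction, and their Proposition 4 becomes a corollary, because every $q$ is of the form $\cM(r)$.

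\paragraph{Backward variables.}
The shortest alternative we know uses the sum $\beta(s)$, over the completions of $s$, of the exponentiated future reward \citep[Appendix A.9]{blondel}. One factors this sum to derive $\beta(s)=\sum_a e^{r(s,a)}\beta(s\oplus a)$, identifies $\log\beta$ with $V_q$, and multiplies the terms $e^{r(s,a)}\beta(s\oplus a)/\beta(s)$ along a response. Our argument differs by the change of variables $Z=e^{C}\beta$. The weighted recursion becomes $Z(s)=\sum_a Z(s\oplus a)$, which only says that mass is additive, and no reward appears in the product. The marginalization and variational derivations \citep[Appendices A.6 and A.7]{blondel} also proceed backward one position at a time, and are written for a fixed length.

\paragraph{What remains.}
Our proof evaluates one sum, the one that defines $V_q$, and one product, the one that defines $p^{\arm}_q$. Like the earlier proofs, it uses the fact that \eqref{eq:bellman} defines $\cM(r)$, without which the statement would have no meaning.

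\section{Consequences}

\subsection{Learning and distillation}

\paragraph{Learning from pairs.}
By \eqref{eq:identities}, $r$ and $\cM(r)$ give the same likelihood to every pair $(x,y)$. Since $\cM$ is bijective, the two expected negative log-likelihoods have the same infimum, and $\cM$ matches their minimizers. This is how \citet[Proposition 2]{blondel} compare the two learning problems.

\paragraph{Inexact logits.}
Their Proposition 3 bounds a Kullback--Leibler (KL) divergence using the chain rule for KL. The same bound holds for each response separately, and this form is quicker to prove.

\begin{proposition}[Pointwise error bound]\label{prop:error}
Suppose that responses to $x$ have at most $T$ tokens, and that $|q-\cM(r)|\le\varepsilon$ on the tree of $x$. Then every $y\in\cY(x)$ satisfies
\[
\big|\log p^{\arm}_q(y|x)-\log p^{\ebm}_{R_r}(y|x)\big|\le 2T\varepsilon.
\]
In particular, the KL divergence in either direction is at most $2T\varepsilon$.
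\end{proposition}

The proof is in Appendix~\ref{proof:error}.

\subsection{Responses of unbounded length}

In this subsection only, we fix $x$, let $\cS=\{x\}\times\cV^*$ be infinite, and permit every token everywhere.

\paragraph{What changes.}
Equation \eqref{eq:bellman} may now have many solutions, and an ARM may have total mass below one. For example, take $\cV=\{1\}$ and $r\equiv-\log2$, and let $s_n$ be the context after $n$ tokens. For every $c\ge0$, the logits
\[
q(s_n,\eos)=\log\tfrac12,\qquad q(s_n,1)=\log\big(\tfrac12+c\,2^n\big)
\]
have $V_q(s_n)=\log(1+c\,2^n)$ and solve \eqref{eq:bellman}. The response of length $k\geq1$ gets probability $2^{-k}/(1+c)$, so the total mass is $1/(1+c)$.

\paragraph{What survives.}
Our verification of \eqref{eq:logits} does not rely on a normalization lemma, so it still applies. Call $r$ \emph{normalizable} if $Z(x)<\infty$. Following \citet{du}, call $q$ \emph{tight} if sampling from $\pi_q$ emits $\eos$ almost surely.

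\begin{proposition}[Bijection without a length limit]\label{prop:unbounded}
For every normalizable $r$, the logits \eqref{eq:logits} are the only tight solution of \eqref{eq:bellman}, and they satisfy \eqref{eq:identities}. This defines a bijection from normalizable rewards to tight logits.
\end{proposition}

The proof is in Appendix~\ref{proof:unbounded}. In the example, \eqref{eq:logits} selects $c=0$.

\section{Related work}\label{sec:related}

\paragraph{Maximum-entropy reinforcement learning.}
Backward recursions for partition functions are standard in this field \citep{ziebart}. A bijection between rewards and soft $Q$-functions was given by \citet[Lemma 3.2]{garg} for a fixed policy with discounting, and by \citet[Lemma 1]{rafailov} for optimal $Q$-functions on the token tree. The latter paper also cancels values along a response. \citet{cao} parameterize the rewards of a given policy by its value function. For terminal rewards, \citet[Appendix F.3]{zhang} recovers the Gibbs distribution by backward induction and telescoping. The shift by $C$ in \eqref{eq:logits} is an instance of potential-based shaping \citep{ng}.

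\paragraph{Local normalization.}
Converting path weights into transition probabilities is known as weight pushing for automata \citep{mohri}. The formula $Z(s\oplus a)/Z(s)$ for the conditionals of a normalizable weighted language is standard, with or without a length limit; see \citet[Section 2.1]{lin}. It also appears in \citet[Appendix A.9]{blondel}, with $Z$ written as a product of forward and backward variables, in a remark made after the bijection has been derived.

\paragraph{GFlowNets.}
On a tree, $Z$ is the state flow of a GFlowNet \citep{bengio}. The idea closest to ours is due to \citet[Section 4.2]{pan}, who factor the accumulated energy out of the flow to obtain a better training objective. On a tree, their forward-looking flow is exactly $e^{-C}Z$, the exponential of the value function in our proof. We claim no novelty for this quantity.

\section{Conclusion}

\paragraph{Significance.}
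The bijection between ARMs and EBMs can be verified from one formula. That formula also locates the lookahead of an ARM: a logit records the total mass of the responses that remain possible, offset by the reward already collected.

\paragraph{Limitations.}
The theorem was already elementary. We save a whole lemma relative to its published proof, but the saving relative to backward variables is smaller, since it comes from a change of variables. Formula \eqref{eq:logits} gives no fast algorithm, as prefix masses can be hard to compute even when responses are easy to score \citep{lin}.

\section*{Impact statement}

This note simplifies a proof and introduces no new model, data or training method.

\begin{thebibliography}{99}

\bibitem[Bengio et~al.(2021)]{bengio}
E.~Bengio, M.~Jain, M.~Korablyov, D.~Precup, and Y.~Bengio.
Flow network based generative models for non-iterative diverse candidate generation. \emph{NeurIPS}, 2021.

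\bibitem[Blondel et~al.(2025)]{blondel}
M.~Blondel, M.~E. Sander, G.~Vivier-Ardisson, T.~Liu, and V.~Roulet.
Autoregressive language models are secretly energy-based models: Insights into the lookahead capabilities of next-token prediction. arXiv:2512.15605, 2025.

\bibitem[Cao et~al.(2021)]{cao}
H.~Cao, S.~N. Cohen, and {\L}.~Szpruch.
Identifiability in inverse reinforcement learning. arXiv:2106.03498, 2021.

\bibitem[Du et~al.(2023)]{du}
L.~Du, L.~Torroba~Hennigen, T.~Pimentel, C.~Meister, J.~Eisner, and R.~Cotterell.
A measure-theoretic characterization of tight language models. \emph{ACL}, 2023.

\bibitem[Garg et~al.(2021)]{garg}
D.~Garg et al.
IQ-Learn: Inverse soft-Q learning for imitation. arXiv:2106.12142, 2021.

\bibitem[Lin et~al.(2021)]{lin}
C.-C. Lin, A.~Jaech, X.~Li, M.~R. Gormley, and J.~Eisner.
Limitations of autoregressive models and their alternatives. \emph{NAACL}, 2021.

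\bibitem[Mohri and Riley(2001)]{mohri}
M.~Mohri and M.~Riley.
A weight pushing algorithm for large vocabulary speech recognition. \emph{Eurospeech}, 2001.

\bibitem[Ng et~al.(1999)]{ng}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.

\bibitem[Pan et~al.(2023)]{pan}
L.~Pan, N.~Malkin, D.~Zhang, and Y.~Bengio.
Better training of GFlowNets with local credit and incomplete trajectories. \emph{ICML}, 2023.

\bibitem[Rafailov et~al.(2024)]{rafailov}
R.~Rafailov, J.~Hejna, R.~Park, and C.~Finn.
From $r$ to $Q^*$: Your language model is secretly a Q-function. \emph{COLM}, 2024.

\bibitem[Zhang(2026)]{zhang}
Y.~Zhang.
On KL-regularized policy optimization. arXiv:2610.08963, 2026.

\bibitem[Ziebart et~al.(2008)]{ziebart}
B.~D. Ziebart, A.~Maas, J.~A. Bagnell, and A.~K. Dey.
Maximum entropy inverse reinforcement learning. \emph{AAAI}, 2008.

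\end{thebibliography}

\appendix

\section{Conventions for variable-length responses}\label{app:conventions}

We check that Proposition~\ref{prop:main} contains the statement of \citet{blondel}. Nothing here is used in the proofs.

\paragraph{Length limit.}
They give logit $-\infty$ to every token other than $\eos$ at position $T$ of a response. This is the same as taking $\cA(s)=\{\eos\}$ there. The rule presupposes that a context records where its prompt ends. If one limits the total length instead, the trees of different prompts may overlap, which our setting also allows.

\paragraph{Last logit.}
They also set the logit of this forced $\eos$ to zero. We leave it free, so that the last reward can be arbitrary. Since $\cM$ does not alter $\eos$ entries, it restricts to a bijection between the rewards and the logits that vanish on these edges.

\paragraph{Empty response.}
The response consisting of $\eos$ alone is included or excluded by permitting or forbidding $\eos$ at the prompt.

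\section{Proofs}

\subsection{Proof of the bijection (Proposition~\ref{prop:main})}\label{proof:main}

Equation \eqref{eq:bellman} has exactly one solution $q$ for each $r$, namely $\cM(r)$, and exactly one solution $r$ for each $q$, by subtraction. Hence $\cM$ is bijective.

Fix $r$ and $x$, and \emph{define} $q(s,a):=\log Z(s\oplus a)-C(s)$ on the tree of $x$. Every node $u$ satisfies
\begin{equation}\label{eq:value}
V_q(u)=\log Z(u)-C(u).
\end{equation}
At a leaf both sides are zero, and at a context this is $\sum_a Z(u\oplus a)=Z(u)$. We read \eqref{eq:value} at three nodes.
\begin{itemize}
\item \textbf{Child.} At $u=s\oplus a$, it gives $q(s,a)-V_q(s\oplus a)=C(s\oplus a)-C(s)=r(s,a)$. This is the recursion \eqref{eq:bellman}, so $q=\cM(r)$ on the tree of $x$.
\item \textbf{Parent.} At $u=s$, it gives $\pi_q(a|s)=Z(s\oplus a)/Z(s)$. Multiplying along $y$ yields $p^{\arm}_q(y|x)=Z(x\oplus y)/Z(x)=p^{\ebm}_{R_r}(y|x)$.
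\item \textbf{Root.} At $u=x$, it gives $V_q(x)=\log Z(x)=A^{\ebm}_{R_r}(x)$. \qed
\end{itemize}

\subsection{Proof of the error bound (Proposition~\ref{prop:error})}\label{proof:error}

Let $q^\star=\cM(r)$. The log-sum-exp is monotone and commutes with adding a constant, so $|V_q-V_{q^\star}|\le\varepsilon$. Hence $|\log\pi_q-\log\pi_{q^\star}|\le2\varepsilon$ on each edge of the tree of $x$. Summing over the at most $T$ edges of a response and applying \eqref{eq:identities} to $q^\star$ gives the pointwise bound. Averaging under either distribution gives the KL bounds. \qed

\subsection{Proof for unbounded length (Proposition~\ref{prop:unbounded})}\label{proof:unbounded}

Let $r$ be normalizable. Then $0<Z(u)\le Z(x)<\infty$ at every node, and the computations of Appendix~\ref{proof:main} show that \eqref{eq:logits} satisfies \eqref{eq:bellman} and \eqref{eq:identities}. These logits are tight because the EBM has total mass one.

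Conversely, let $q$ be tight, and let $r$ be the unique reward for which \eqref{eq:bellman} holds. It remains to show that $r$ is normalizable and that $q$ is given by \eqref{eq:logits}. Let $P(u)$ be the probability that sampling from $\pi_q$ visits $u$. Summing $\log\pi_q(a|s)=r(s,a)+V_q(s\oplus a)-V_q(s)$ along the path to $u$ gives
\[
P(u)=\exp\big(C(u)+V_q(u)-V_q(x)\big).
\]
By tightness, $P(u)$ is also the sum of $P(w)=\exp(C(w)-V_q(x))$ over the leaves $w$ with prefix $u$, which is $Z(u)e^{-V_q(x)}$. Comparing the two expressions shows that $Z$ is finite and that \eqref{eq:value} holds. Substituting \eqref{eq:value} into \eqref{eq:bellman} gives \eqref{eq:logits}. \qed

\end{document}
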